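# What Should a Model Atlas Forget? Convergence Rates of Eviction Rules in Guided Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

In guided model merging, a server keeps at most $M$ client updates in a *model atlas* and minimizes its loss over their span. When the atlas is full, each arriving update displaces a stored one. We ask which one should go, and answer for exact gradients of a smooth, strongly convex loss with condition number $\kappa$. Evicting the update with the smallest merging coefficient, as Feddle does, costs $\Theta(\kappa)$ rounds per constant-factor error reduction in the worst case, for every finite $M$. Evicting the oldest update costs $\Theta(\kappa/M+\kappa^{2/3})$ rounds, so no finite window achieves full acceleration. Evicting a uniformly random update costs $\Theta(\kappa/M+\sqrt\kappa)$ rounds, which is optimal. For $M+1\le\sqrt{\kappa/2}$, its leading constant is optimal too, even among rules that know the minimizer. At this size, random eviction already matches the worst-case rate of an unbounded atlas, which we show is $1-(1+o(1))\sqrt{2/\kappa}$ per round.

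## 1. Introduction

A server with data of its own can optimize the weights with which it merges client updates. The Feddle framework of Zhu et al. [1] stores up to $M$ updates, called anchors, and searches their span in every round. It discards the anchor whose latest coefficient is smallest in absolute value, in preference to first-in-first-out (FIFO) eviction. This choice is supported by an ablation, but the convergence analysis in [1] does not distinguish between eviction rules.

**The Value of Memory.** Suppose the updates are gradients. An atlas of size one then performs steepest descent with exact line search. An unbounded atlas generalizes conjugate gradients and is accelerated. We determine what happens in between.

> *Finding 1*: The eviction rule changes the exponent of the condition number. With $\sqrt\kappa$ anchors, importance scores, FIFO and random eviction have complexities of order $\kappa$, $\kappa^{2/3}$ and $\kappa^{1/2}$.
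>
> *Finding 2*: Up to $M\approx\sqrt{\kappa/2}$, the best possible worst-case speedup over steepest descent is asymptotically $(M+1)/2$. Random eviction attains it without knowing any problem parameter.

**Contributions.**

- **(1)** We prove a convergence bound for random eviction, and construct a single loss that matches it for all eviction rules when $M+1\le\sqrt{\kappa/2}$.
- **(2)** We find the leading constant in the rate of the unbounded atlas.
- **(3)** We determine the order of the FIFO rate for every $M$. It stops improving at $M\asymp\kappa^{1/3}$.
- **(4)** We show that importance scores give no asymptotic worst-case gain over a single anchor when $M=o(\kappa)$, and at most a factor $3/2+o(1)$ for any finite $M$.
- **(5)** We extend the guarantee for random eviction to heterogeneous clients.

## 2. Related Work

**Exact Subspace Search.** De Klerk, Glineur and Taylor [2] proved that exact line search contracts the optimality gap by $((\kappa-1)/(\kappa+1))^2$ per step, and that this is tight. The unbounded atlas is the greedy first-order method of Drori and Taylor [3], who treated the strongly convex case numerically. Sequential subspace optimization [4] stores steps and accumulated directions as well as gradients. Choukroun and Katz [5] study alternatives to FIFO for such methods empirically.

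**Limited Memory.** The closest work is by Kuruzov, Dorofeev and Gasnikov [6]. For windows holding the last $m$ gradients *and steps*, they prove an asymptotic lower bound $\Omega((\kappa/m)\log(1/\varepsilon))$ when $\kappa$ exceeds a large multiple of $m^2$. They also prove acceleration for such windows at $m\approx1.39\sqrt\kappa$, and for memories holding a few suitably weighted sums.

An atlas holds only received updates. Our Theorem 3 shows that the stored steps in their window result cannot be dropped. Their lower bound does not cover rules that keep an adaptively chosen gradient indefinitely, whereas Theorem 2 does. Our constructions share with theirs the use of gradients along coordinate axes, an orthogonal initial segment and, in one case, a period-three trajectory. We also bound the progress made during the initial segment, so our lower bounds hold at every horizon.

**Accelerated Rates.** The triple momentum method contracts the gap at rate $(1-\kappa^{-1/2})^2$ [7], which is optimal [8]. The fixed-step method SC-OGM [9] has rate $1-(1+o(1))\sqrt{2/\kappa}$. For the unbounded atlas, our contribution is the matching lower bound. As in those analyses, we work with $F-\|\nabla F\|^2/(2L)$ and the interpolation inequalities of [10]. Sun and Ye [11] prove a loosely analogous separation between cyclic and random orders in coordinate descent.

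## 3. Problem Statement

**Atlas Search.** Start from $w^0$ with an empty atlas. In round $k\ge0$, the server receives $g_k=\nabla F(w^k)$. If it already holds $M$ anchors, it evicts exactly one. It then stores $g_k$ and sets

$$
w^{k+1}=\operatorname*{arg\,min}_{w\in w^k+V_k}F(w),\qquad V_k=\text{span of the stored anchors}. \tag{1}
$$

A run that reaches the minimizer stays there. Since $g_{k+1}\perp V_k$, the stored anchors are always mutually orthogonal.

This is in-domain Feddle with an exact server loss, an exact unregularized search, and one fresh full-batch gradient per round. Our lower bounds therefore arise without noise, delay or client drift.

**Worst-Case Rate.** For an eviction rule, define

$$
\mathcal E_K=\sup_{F,\,w^0}\frac{\mathbb E[F(w^K)-F^*]}{F(w^0)-F^*},\qquad \gamma=\liminf_{K\to\infty}\frac{-\log \mathcal E_K}{K}.
$$

The supremum runs over all finite dimensions, all losses satisfying Assumption 1 below, and all nonoptimal starting points. Thus $1/\gamma$ is the long-run number of rounds per factor $e$ in accuracy.

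## 4. Eviction in the Model Atlas

### 4.1 Eviction Rules

We compare three rules.

- **Score** evicts the anchor with the smallest absolute coefficient in the last search, breaking ties arbitrarily. The anchors are rescaled to a common norm [1] and are orthogonal. Score therefore evicts the anchor along which the model last moved least.
- **FIFO** evicts the oldest anchor.
- **Random** evicts a uniformly random anchor, using fresh randomness in each round.

A general rule may be randomized and may depend on the history and on $F$ itself.

### 4.2 Theoretical Analysis

Proofs are given in Appendix A.

**Assumption 1 (Smoothness and strong convexity).** $F$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge101$.

We write

$$
q=\frac1{\kappa-1},\qquad c_M=\frac1{40}e^{-10M\sqrt q}.
$$

The factor $c_M$ is bounded away from zero when $M=O(\sqrt\kappa)$. All $o(1)$ terms refer to $\kappa\to\infty$.

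**Theorem 1 (Random eviction).** *Let $1\le M\le\infty$, and put*

$$
\Gamma=\min\{2(M+1)q,\ \sqrt{2q}\},\qquad \delta=\frac{\Gamma}{1+2\Gamma}.
$$

*Under Random, $\mathcal E_{K+1}\le2(1-\delta)^K$ for all $K\ge0$.*

**Theorem 2 (Limits of every rule).**

*(a) Let $M+1\le\kappa-1$. There are a loss on $\mathbb R^{M+1}$ and a starting point such that every run of every eviction rule satisfies*

$$
F(w^K)-F^*\ge c_M\Big(\frac{\kappa-1}{\kappa+M}\Big)^{2K}\big(F(w^0)-F^*\big)\qquad\text{for all }K\ge0.
$$

*(b) The unbounded atlas has $\gamma=(1+O(\kappa^{-1/4}))\sqrt{2/\kappa}$.*

**Remark 1.** Uniformly for $M+1\le\sqrt{\kappa/2}$, these theorems show that the optimal exponent is

$$
\gamma=(2+o(1))\,\frac{M+1}{\kappa},
$$

and that Random attains it. For larger $M$, Random is asymptotically at least as fast in the worst case as the unbounded atlas.

For each $K$, the zero-chain construction of [8, Corollary 3] gives an instance on which every method moving in the span of past gradients satisfies
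$$F(w^K)-F^*\ge\tfrac\mu2(1-\kappa^{-1/2})^{2K}\|w^0-w^*\|^2.$$
Hence every rule has $\gamma\le(2+o(1))/\sqrt\kappa$. Random is thus within a factor $\sqrt2+o(1)$ of optimal for every $M$.

**Theorem 3 (FIFO).** *Let $M$ be finite, and let $\eta\in(0,1)$ be the unique solution of*

$$
\eta^3=4q(1-\eta^2)\tanh\frac{(M+1)\eta}{2}. \tag{2}
$$

*Under FIFO, for all $K\ge0$,*

$$
\mathcal E_{K+1}\le\frac{1+\eta}{1-\eta}(1-\eta^2)^K,\qquad \mathcal E_K\ge c_M\,e^{-(3q^{2/3}+6q)K}.
$$

**Remark 2.** Since $\eta\le(4q)^{1/3}$ and $\tanh x\asymp\min\{x,1\}$, equation (2) gives $\eta^2\asymp\min\{M/\kappa,\kappa^{-2/3}\}$. Together with Theorem 2(a), this yields

$$
\gamma_{\rm FIFO}=\Theta\big(\min\{M/\kappa,\ \kappa^{-2/3}\}\big).
$$

If $M=o(\kappa^{1/3})$, then $\eta^2\sim2(M+1)/\kappa$, so FIFO is asymptotically optimal. If $M/\kappa^{1/3}\to\infty$, then

$$
4^{2/3}-o(1)\le\kappa^{2/3}\gamma_{\rm FIFO}\le3+o(1).
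$$

In the hard instance, the error concentrates on the newest anchors and on those about to leave. Random eviction releases only a $1/M$ share, in expectation, of the squared error lying in the span of the atlas.

**Theorem 4 (Importance scores).** *Under Score, for every finite $M$ and all $K\ge0$,*

$$
\mathcal E_K\ge c_M\Big(\frac{1-4q^2}{1+3q}\Big)^{2K}.
$$

*If $36Mq\le1$, then also $\mathcal E_K\ge c_M(1-36Mq^2)^K(1+2q)^{-2K}$.*

**Remark 3.** Each round is at least as good as an exact line search, so $\mathcal E_K\le(1+2q)^{-2K}$ by [2]. Hence $4-o(1)\le\kappa\gamma_{\rm Score}\le6+o(1)$ for all finite $M$. For $M=o(\kappa)$ we get $\gamma_{\rm Score}\sim4/\kappa$, the exponent of a single anchor. These worst-case statements are compatible with the empirical gains reported in [1].

**Theorem 5 (Many clients).** *Suppose that in round $k$ the server receives at most $B\le M$ vectors whose span contains $\nabla F(w^k)$. If it holds more than $M-B$ anchors, it keeps a uniformly random subset of size $M-B$. It extends the kept anchors to an orthogonal basis of their joint span with the arrivals, and then performs (1). The bound of Theorem 1 holds with $M/B$ in place of $M$.*

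**Remark 4.** The hypothesis holds when $F$ is a weighted average of client losses and every client reports its current gradient. No bound on heterogeneity is needed, and any additional vectors among the $B$ may be stale or corrupted. The expected relative gap reaches $\varepsilon$ within $O((B\kappa/M+\sqrt\kappa)\log(2/\varepsilon))$ rounds.

## 5. Comparison of the Rules

Table 1 evaluates the proved bounds. It reports no training experiments.

| Rule | $1/\gamma$ | $M=1$ | $M=20$ | $M=1000$ |
|---|---|---|---|---|
| Score | $\Theta(\kappa)$ | 250,000 | 250,000 | 248,000–250,000 |
| FIFO | $\Theta(\kappa/M+\kappa^{2/3})$ | 250,000 | 23,800 | 3,270–3,970 |
| Random | $\Theta(\kappa/M+\sqrt\kappa)$ | 250,000 | 23,800 | 500–710 |

**Table 1. Worst-case rounds per factor $e$ in accuracy** for $\kappa=10^6+1$, rounded. A range is shown where the rounded bounds differ.

## 6. Conclusion

The worst-case value of a model atlas depends on how it is emptied. Importance scores gain at most a constant factor from memory, and FIFO benefits from about $\kappa^{1/3}$ anchors. Random eviction turns memory into a proportional speedup until it reaches the accelerated rate. Appendix B lists the questions that remain open.

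## References

[1] J. Zhu et al. Guided model merging for hybrid data learning: Leveraging centralized data to refine decentralized models. arXiv:2503.20138, 2025.

[2] E. de Klerk, F. Glineur, A. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.*, 2017.

[3] Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.

[4] G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.

[5] Y. Choukroun, M. Katz. Efficient meta subspace optimization. arXiv:2110.14920, 2021.

[6] I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

[7] B. Van Scoy, R. Freeman, K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Syst. Lett.*, 2018.

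[8] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022. arXiv:2101.09740.

[9] C. Park, J. Park, E. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*, 2023.

[10] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

[11] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

## A. Proof

Normalize $L=1$, $w^*=0$ and $F^*=0$. The *record* of a point $w$ with gradient $g$ is

$$
(y,g,\varphi)=\big(w-g,\ g,\ F(w)-\tfrac12\|g\|^2\big).
$$

The minimizer has record $(0,0,0)$. We write $(y_k,g_k,\varphi_k)$ for the record of $w^k$.

**Lemma 1.** *Any two records $a,b$ satisfy*

$$
\varphi_a\ge\varphi_b+\langle g_b,y_a-y_b\rangle+\tfrac q2\|y_a-y_b\|^2. \tag{3}
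$$

*Conversely, a bounded family of triples in a Hilbert space that satisfies (3) for all ordered pairs consists of records of one $1$-smooth, $1/\kappa$-strongly convex function.*

*Proof.* Inequality (3) is the interpolation inequality of [10, Theorem 4] in these variables.

The converse is the standard construction. Let $\Phi(y)$ be the supremum over $b$ of the right side of (3), with $y$ in place of $y_a$. Then $\Phi$ is finite, continuous and $q$-strongly convex, with $\Phi(y_a)=\varphi_a$ and $g_a\in\partial\Phi(y_a)$. Its Moreau envelope $F(w)=\min_y\{\Phi(y)+\frac12\|w-y\|^2\}$ is $1$-smooth and strongly convex with constant $q/(1+q)=1/\kappa$. At $w=y_a+g_a$, the minimum is attained at $y_a$, which gives the required record. ∎

### A.1 Upper Bounds

**Lemma 2.** *Consider (1) with $g_k\in V_k$. Then $\frac q2\|y_k\|^2\le\varphi_k$ and $F(w^{k+1})\le\varphi_k\le F(w^k)$. Moreover, for $\delta\in(0,1)$ and $r=1-\delta$,*

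$$
\varphi_{k+1}-r\varphi_k\le\delta\langle g_{k+1},y_{k+1}\rangle-r\|g_{k+1}\|^2-\tfrac q2\big(\delta\|y_{k+1}\|^2+r\|y_{k+1}-y_k\|^2\big). \tag{4}
$$

*Proof.* The first claim is (3) with $b$ the minimizer. Since $y_k\in w^k+V_k$, smoothness gives $F(w^{k+1})\le F(y_k)\le\varphi_k$.

We have $w^{k+1}-y_k\in V_k$ and $g_{k+1}\perp V_k$, so $\langle g_{k+1},y_{k+1}-y_k\rangle=-\|g_{k+1}\|^2$. Apply (3) with $b=k+1$, taking first $a=k$ and then $a$ the minimizer:

$$
\begin{aligned}
\varphi_{k+1}-\varphi_k&\le-\|g_{k+1}\|^2-\tfrac q2\|y_{k+1}-y_k\|^2,\\
\varphi_{k+1}&\le\langle g_{k+1},y_{k+1}\rangle-\tfrac q2\|y_{k+1}\|^2.
\end{aligned} \tag{5}
$$

Adding these with weights $r$ and $\delta$ gives (4). ∎

**Proof of Theorems 1 and 5.** Put $p=B/M$, where $B=1$ in Theorem 1. Given the past, each stored anchor is evicted with probability at most $p$. If $M=\infty$, read $p=0$ and $1/p=\infty$. Let

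$$
\Gamma=\min\{2(1+1/p)q,\sqrt{2q}\},\qquad \delta=\frac{\Gamma}{1+2\Gamma},\qquad r=1-\delta.
$$

We track $Z_k=\operatorname{dist}(0,w^k+V_k)^2$, the squared distance from the minimizer to the search space.

Condition on the history up to $w^{k+1}$, before the next eviction. Suppose $g_{k+1}\ne0$, and write $g_{k+1}=tu$ with $t>0$ and $\|u\|=1$. Decompose

$$
y_{k+1}=y^{\parallel}+bu+y^\perp,\qquad y^\parallel\in V_k,\quad y^\perp\perp V_k,\quad y^\perp\perp u.
$$

The second line of (5) gives $b\ge0$. Since $w^{k+1}=y_{k+1}+tu$ lies in $w^k+V_k$,

$$
Z_k=(b+t)^2+\|y^\perp\|^2\ge b^2+\|y^\perp\|^2.
$$

The space $V_{k+1}$ contains $u$ and all kept anchors. Hence $Z_{k+1}$ is at most $\|y^\perp\|^2$ plus the squared components of $y^\parallel$ along the evicted anchors. The anchors are orthogonal, so

$$
\mathbb E Z_{k+1}-rZ_k\le p\|y^\parallel\|^2+\delta\|y^\perp\|^2-rb^2. \tag{6}
$$

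Using $\delta tb-rt^2\le\delta^2b^2/(4r)$ in (4) gives

$$
\varphi_{k+1}-r\varphi_k\le\frac{\delta^2b^2}{4r}-\frac{q\delta}2\big(\|y^\parallel\|^2+b^2+\|y^\perp\|^2\big). \tag{7}
$$

Let $\beta=\frac q2\min\{\delta/p,1\}$, and add $\beta$ times (6) to (7). The coefficients of $\|y^\parallel\|^2$ and $\|y^\perp\|^2$ are nonpositive. The coefficient of $b^2$ is

$$
\frac{\delta^2}{4r}-\frac{q\delta}2-r\beta\le\frac{\delta^2}{4r}-\frac{qr}2\min\{\delta(1+1/p),1\}.
$$

This is also nonpositive. Indeed, $\delta=\Gamma(1-2\delta)\le\Gamma r^2$, which gives both $\delta^2\le2qr^2\delta(1+1/p)$ and $\delta^2\le2qr^2$. Therefore

$$
\mathbb E[\varphi_{k+1}+\beta Z_{k+1}]\le r(\varphi_k+\beta Z_k).
$$

If $g_{k+1}=0$, this holds because the left side vanishes.

Finally, $\beta Z_0\le\frac q2\|y_0\|^2\le\varphi_0$. Lemma 2 yields $\mathbb EF(w^{K+1})\le\mathbb E\varphi_K\le2r^KF(w^0)$. ∎

For FIFO, we use the orthogonality of any $M+1$ consecutive gradients through the following consequence of the Schwarz lemma.

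**Lemma 3.** *Suppose $\langle G_k,G_l\rangle=0$ whenever $0<|k-l|<N$, where $1\le k,l\le K$. For $\sigma\in(0,1)$,*

$$
\sum_{k,l}\sigma^{|k-l|}\langle G_k,G_l\rangle\le\frac{1+\sigma^N}{1-\sigma^N}\sum_k\|G_k\|^2.
$$

*Proof.* Assume that some $G_k$ is nonzero, and put

$$
P(z)=\sum_k\|G_k\|^2+2\sum_{k<l}\langle G_k,G_l\rangle z^{l-k}.
$$

On the unit circle, $\operatorname{Re}P(z)=\|\sum_kz^kG_k\|^2\ge0$. Hence $\operatorname{Re}P>0$ in the open disc. The function $h=(P-P(0))/(P+P(0))$ maps the disc into itself and vanishes to order at least $N$ at zero. By the Schwarz lemma, $|h(\sigma)|\le\sigma^N$. The claim follows from $P(\sigma)=P(0)(1+h(\sigma))/(1-h(\sigma))$. ∎

**Proof of the upper bound in Theorem 3.** Let $N=M+1$. The function $\eta^3\coth(N\eta/2)/(1-\eta^2)$ increases from $0$ to $\infty$ on $(0,1)$, so (2) has a unique solution. Set

$$
\delta=\eta^2,\qquad r=1-\eta^2,\qquad \sigma=\sqrt{\frac{1-\eta}{1+\eta}}\le e^{-\eta}.
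$$

Note that $(1+\eta)(1-\sigma^2)=2\eta$.

For $k\le K$, put $Y_k=r^{-k/2}y_k$ and $G_k=r^{-k/2}g_k$. Extend the first sequence artificially by $Y_{K+j}=\sigma^jY_K$, and let $D_k=Y_k-\sigma Y_{k+1}$. Expanding the squares shows that

$$
\delta\|Y_{k+1}\|^2+\|\sqrt r\,Y_{k+1}-Y_k\|^2=(1+\eta)\|D_k\|^2+\eta\big(\|Y_{k+1}\|^2-\|Y_k\|^2\big).
$$

The extension satisfies $(1+\eta)\sum_{k\ge K}\|D_k\|^2=2\eta\|Y_K\|^2$. Divide (4) by $r^{k+1}$ and sum over $0\le k<K$ to obtain

$$
r^{-K}\varphi_K-\varphi_0\le\frac{q\eta}2\big(\|Y_0\|^2+\|Y_K\|^2\big)+T, \tag{8}
$$

where

$$
T=\delta\sum_{k=1}^K\langle G_k,Y_k\rangle-r\sum_{k=1}^K\|G_k\|^2-\frac{q(1+\eta)}2\sum_{j\ge0}\|D_j\|^2.
$$

We show that $T\le0$. Since $Y_k=\sum_{j\ge k}\sigma^{j-k}D_j$,

$$
\sum_{k=1}^K\langle G_k,Y_k\rangle=\sum_{j\ge1}\langle D_j,H_j\rangle,\qquad H_j=\sum_{k=1}^{\min(j,K)}\sigma^{j-k}G_k.
$$

Under FIFO, each gradient is orthogonal to the preceding $M$ gradients. Lemma 3 therefore gives

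$$
\sum_j\|H_j\|^2=\frac{\sum_{k,l}\sigma^{|k-l|}\langle G_k,G_l\rangle}{1-\sigma^2}\le\frac{\coth(N\eta/2)}{1-\sigma^2}\sum_{k=1}^K\|G_k\|^2.
$$

Completing the square in each $D_j$ and using (2),

$$
T\le\frac{\delta^2\sum_j\|H_j\|^2}{2q(1+\eta)}-r\sum_{k=1}^K\|G_k\|^2\le\Big(\frac{\eta^3\coth(N\eta/2)}{4q}-r\Big)\sum_{k=1}^K\|G_k\|^2=0.
$$

Now insert $\frac q2\|Y_k\|^2\le r^{-k}\varphi_k$, for $k=0,K$, into (8). This gives $(1-\eta)r^{-K}\varphi_K\le(1+\eta)\varphi_0$, and Lemma 2 finishes the proof. ∎

### A.2 Lower Bounds

Let $(e_i)_{i\in I}$ be an orthonormal basis, where $I=\mathbb Z/(M+1)\mathbb Z$ or $I=\mathbb Z$. Write $x[i]=\langle x,e_i\rangle$.

A *profile system* is a family of vectors $(\psi_i)_{i\in J}$, with $0\in J\subseteq I$, that has three properties.

- All coordinates lie in $[0,1]$, and $\psi_i[i]=1$.
- For some $R>0$, we have $R^2/2\le\|\psi_i\|^2\le R^2\le1/q$ for all $i\in J$.
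- For all $i,j\in J$,

$$
\psi_j[i]\,\|\psi_i\|^2\le\langle\psi_i,\psi_j\rangle. \tag{9}
$$

Put $t_i=q\|\psi_i\|^2\le1$. For $s\in[0,1]$, the *state* $(i,s)$ is the point $s(\psi_i+t_ie_i)$.

The next lemma builds a loss from a profile system and reaches a state from an empty atlas.

**Lemma 4.** *Fix a profile system. Let $m=M$ if $I$ is cyclic, and let $m\ge1$ be arbitrary otherwise. There are a $1$-smooth, $1/\kappa$-strongly convex $F$ with minimum $F(0)=0$, and a point $w^0\ne0$, with the following properties.*

1. *At the state $(i,s)$, the gradient is $st_ie_i$ and the loss is at least $c_ms^2F(w^0)$.*
2. *With atlas capacity at least $m$, the first $m$ anchors are parallel to $e_{-m},\dots,e_{-1}$, and $w^m$ is the state $(0,1)$.*
3. *If $m\ge2$, the step $w^m-w^{m-1}$ has a zero component along $e_{-m}$ and nonzero components along the other $m-1$ anchors.*

*Proof.* We prescribe records and verify (3).

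*States.* Assign to $(i,s)$ the triple $(s\psi_i,\ st_ie_i,\ \frac q2s^2\|\psi_i\|^2)$. Taking $s=0$ includes the record of the minimizer. If $b$ is this triple, the right side of (3) equals

$$
\tfrac q2\|y_a\|^2+s\big(t_iy_a[i]-q\langle\psi_i,y_a\rangle\big). \tag{10}
$$

By (9), inequality (3) holds between any two states.

*Initial segment.* Let $\nu=6\sqrt q\le0.6$, and define

$$
R_l^2=4R^2(1-\nu)^{-l},\qquad X_l=\sqrt\nu\,R_l,\qquad \tau_l=5qR_l/\sqrt\nu.
$$

For $l\ge1$, these satisfy

$$
X_l^2=R_l^2-R_{l-1}^2,\quad \tau_l\le X_l,\quad \tau_lX_l=5qR_l^2,\quad \tau_l^2=\tfrac{25}{36}q\nu R_l^2\le0.42\,qR_l^2.
$$

Let $v$ be the state $(0,1)$. Since $R\ge1$, we have $\|v\|\le R+1\le R_0$. For $1\le n\le m$, put $d_n=v[-n]$, so that $\sum_nd_n^2\le R^2$.

For $1\le l\le m$, obtain $v_l$ from $v$ by replacing coordinate $-n$ with $-X_n$ for every $1\le n\le l$. Assign to $v_l$ the triple

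$$
\hat y_l=v_l+\tau_le_{-l},\qquad \hat g_l=-\tau_le_{-l},\qquad \hat\varphi_l=2qR_l^2+q\sum_{n\le l}d_n^2.
$$

Then $\|\hat y_l\|\le R_l$, every coordinate of $\hat y_l$ is at most $2$, and $2qR_l^2\le\hat\varphi_l\le2.25\,qR_l^2$. Three cases of (3) remain.

*Case 1: $b=l$, and $a$ is a state or an index below $l$.* Here $y_a[-l]\ge0$, $\|y_a\|\le R_l$ and $\varphi_a\ge0$. The right side of (3) is at most

$$
\hat\varphi_l-\tau_l(X_l-\tau_l)+2qR_l^2\le-0.33\,qR_l^2.
$$

*Case 2: $a=l$, and $b$ is a state.* By (10) and $R\le R_l/2$, the right side is at most

$$
\tfrac q2R_l^2+2qR^2+qRR_l\le1.5\,qR_l^2\le\hat\varphi_l-0.5\,qR_l^2.
$$

*Case 3: $a=l$ and $b=l'<l$.* The vector $\hat y_l-\hat y_{l'}$ has entry $-\tau_{l'}$ at coordinate $-l'$. Its entry at $-n$ has absolute value at most $X_n+d_n$ for $l'<n\le l$, and its other entries vanish. The right side of (3) is thus at most

$$
\hat\varphi_{l'}+(1+\tfrac q2)\tau_{l'}^2+q(R_l^2-R_{l'}^2)+q\sum_{l'<n\le l}d_n^2.
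$$

This is at most $\hat\varphi_l$, because $(1+\frac q2)\tau_{l'}^2\le q\nu R_l^2\le q(R_l^2-R_{l'}^2)$.

*The run.* Cases 1 and 2 have uniform positive slack, and Case 3 is invariant under a common translation. We may therefore add $\xi=\epsilon\sum_{l=1}^{m-1}e_{-l}$ to every $\hat y_l$, for a sufficiently small $\epsilon\in(0,X_1)$. Lemma 1 now provides $F$.

Set $w^k=v_{m-k}+\xi$ for $k<m$, and $w^m=v$. Each step lies in the span of the gradients seen so far, and the next gradient is orthogonal to that span. By strong convexity, these points are the iterates of (1). The last step is $(X_1+d_1)e_{-1}-\xi$. This proves properties 2 and 3.

Since $1-6x\ge e^{-10x}$ on $[0,0.1]$,

$$
F(w^0)=\hat\varphi_m+\tfrac12\tau_m^2\le2.5\,qR_m^2\le10qR^2e^{10m\sqrt q}.
$$

The loss at $(i,s)$ is at least $qs^2R^2/4$, which proves property 1. ∎

**Lemma 5.** *Let $I$ be cyclic, and take the instance of Lemma 4. Suppose the run is at state $(i,s)$ with $s>0$, and stores anchors along all axes except $e_i$. If it evicts the anchor along $e_j$, with $j\in J$, the next iterate is the state $(j,s\rho_{ij})$, where*

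$$
\rho_{ij}=\frac{\psi_i[j]}{1+t_j}.
$$

*If every eviction has $j\in J$ and $\rho_{ij}\ge\rho>0$, then $F(w^K)\ge c_M\rho^{2K}F(w^0)$ for all $K\ge0$.*

*Proof.* The search space is the hyperplane $\{w:w[j]=s\psi_i[j]\}$. The stated point lies in it and has gradient normal to it, so it is the minimizer there. The atlas now covers all axes except $e_j$, and the argument repeats.

Lemma 4 starts this induction at $w^M$ and gives the bound for $K\ge M$. For $K<M$, use $F(w^K)\ge F(w^M)$. ∎

**Proof of Theorem 2(a).** Take $J=I$ cyclic, and let every $\psi_i$ be the all-ones vector. This is a profile system with $R^2=M+1$ and $t_i=(M+1)q$. Every possible eviction has

$$
\rho_{ij}=\frac1{1+(M+1)q}=\frac{\kappa-1}{\kappa+M}.
$$

Apply Lemma 5. ∎

**Proof of Theorem 2(b).** Theorem 1 gives the lower bound on $\gamma$. For the upper bound, let $\kappa$ be large and $J=I=\mathbb Z$. Put

$$
m=\lceil q^{-1/4}\rceil,\qquad S=\sqrt{\frac{m-1}{2mq}},\qquad t=qS,\qquad Q=\sum_{n=0}^{m-1}(1-n/m)^2\le m.
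$$

Define $\rho\in(0,1)$ by

$$
\rho^{-2}-1=\frac{(1+t)^2}{S-Q}=\sqrt{2q}\,\big(1+O(q^{1/4})\big).
$$

Let $\psi_i[j]=\psi(j-i)$, where

$$
\psi(n)=\begin{cases}\max\{0,1+n/m\},&n\le0,\\(1+t)\rho^n,&n\ge1.\end{cases}
$$

Then $\|\psi_i\|^2=S\le1/q$ and $t_i=t$.

To check (9), consider the even function $C(n)=\sum_i\psi(i)\psi(i+n)$. We have $\psi(i+1)\ge\rho\psi(i)$ for all $i$, so $C(n+1)\ge\rho C(n)$. Keeping only the terms with $-m\le i\le-1$ also gives

$$
C(1)-\rho S\ge\frac1m\sum_{i=-m}^{-1}\psi(i)=\frac{m-1}{2m}=tS.
$$

It follows that $C(n)\ge S\psi(n)$ for $n\ge1$. For large $\kappa$ we have $1-\rho\le1/m$, so Bernoulli's inequality gives $\psi(-n)\le\rho^n\le\psi(n)$. This proves (9). Since $C(n)\le S$, it also shows that $\psi\le1$. Hence Lemma 4 applies.

The state $(k,\rho^k)$ has coordinate $(1+t)\rho^i$ at every $i\ge k$, and vanishes at every $i\le k-m$. For $k\ge0$, its difference from the state $(k+1,\rho^{k+1})$ therefore lies in $\operatorname{span}\{e_{-m},\dots,e_k\}$. The gradient at the latter state is orthogonal to this span.

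By induction, the unbounded atlas is at state $(k,\rho^k)$ at time $m+k$. Thus $F(w^K)\ge c_m\rho^{2K}F(w^0)$. For each $K$, restricting $F$ to the span of the iterates and gradients through time $K$ gives a finite-dimensional instance with the same run up to that time. Therefore $\gamma\le\log\rho^{-2}\le\rho^{-2}-1$. ∎

**Proof of the lower bound in Theorem 3.** Take $J=I$ cyclic, and let $|n|$ denote cyclic distance from zero. With $\lambda=q^{1/3}$, set $\psi_i[j]=\psi(j-i)$, where

$$
\psi(0)=1,\qquad \psi(n)=\frac{e^{-\lambda(|n|-1)}}{\cosh\lambda}\quad(n\ne0).
$$

Neighboring values have ratio in $[e^{-\lambda},e^\lambda]$. Positive numbers $a,b$ with ratio in $[e^{-x},e^x]$ satisfy $a^2+b^2\le2ab\cosh x$. Summing this over coordinates gives, for $i\ne j$,

$$
\langle\psi_i,\psi_j\rangle\ge\frac{\|\psi_i\|^2}{\cosh(\lambda|i-j|)}\ge\|\psi_i\|^2\psi(i-j).
$$

The last step uses $\cosh(\lambda n)\le e^{\lambda(n-1)}\cosh\lambda$ for $n\ge1$. Thus (9) holds. Moreover,

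$$
\|\psi_i\|^2\le1+\frac2{1-e^{-2\lambda}}\le3+\frac1\lambda,
$$

so the common value $t=t_i$ is at most $3q+q^{2/3}\le1$.

The initial anchors arrive in the order $e_1,\dots,e_M$. At a state with index $i$, FIFO therefore evicts $e_{i+1}$, and

$$
\rho_{i,i+1}^{-2}=(1+t)^2\cosh^2\lambda\le e^{2t+\lambda^2}\le e^{3q^{2/3}+6q}.
$$

Apply Lemma 5. ∎

**Proof of Theorem 4.** Take $I$ cyclic. For $M\ge2$, property 3 of Lemma 4 makes $e_{-M}=e_1$ the first anchor evicted by Score.

*First bound.* Theorem 2(a) covers $M\le2$, so let $M\ge3$. Put $\theta=1-4q^2$ and $\rho=\theta/(1+3q)$. Let $\bar e$ be the unit vector with equal positive coordinates on axes $3,\dots,M$ and zeros elsewhere. With $\oplus$ denoting addition modulo $3$, define

$$
\psi_i=e_i+\theta e_{i\oplus1}+\rho\theta e_{i\oplus2}+x\bar e,\qquad i\in J=\{0,1,2\}.
$$

Here $x=(2-\theta^2-\rho^2\theta^2)^{1/2}\in(0,1)$, so $\|\psi_i\|^2=3$ and $t_i=3q$.

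We have $1-\rho\theta\le3q+8q^2\le3.08q$. For $i\ne j$, it follows that

$$
\begin{aligned}
\langle\psi_i,\psi_j\rangle&=3-\tfrac12\big[(1-\theta)^2+(\theta-\rho\theta)^2+(1-\rho\theta)^2\big]\\
&\ge3-(1-\rho\theta)^2\ge3\theta.
\end{aligned}
$$

This proves (9).

Evicting $e_{i\oplus1}$ at state $(i,s)$ leads to $(i\oplus1,s\rho)$. Coordinate $i\oplus2$ stays at $s\rho\theta$, while coordinate $i$ and coordinates $3,\dots,M$ strictly decrease. Hence $e_{i\oplus2}$ is the only stored anchor with score zero, and it is evicted next. The run cycles through $J$ with factor $\rho$, and Lemma 5 applies.

*Second bound.* Theorem 2(a) covers $M=1$, so let $M\ge2$. Put $x=6q\sqrt M$ and $\theta=\sqrt{1-x^2}$, noting that $x^2\le q$. Now let $\bar e$ be the unit vector spread equally over axes $2,\dots,M$. Define

$$
\psi_0=e_0+\theta e_1+x\bar e,\qquad \psi_1=\theta e_0+e_1.
$$

Both squared norms lie in $[1,2]$, and the inner product is $2\theta$. This is therefore a profile system. Both transition factors are at least $\rho=\theta/(1+2q)\ge0.97$.

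In a transition from $(i,s)$ to the other index, coordinate $i$ changes in absolute value by at most

$$
s(1+2q-\rho\theta)\le s\big(1+2q-(1-q)(1-2q)\big)\le5qs.
$$

Each coordinate $2,\dots,M$ changes by at least $s\rho x/\sqrt{M-1}>5qs$. Score therefore evicts $e_i$, the anchor it has just stored. The run alternates between the indices $0$ and $1$, and Lemma 5 applies with $\rho^2=(1-36Mq^2)(1+2q)^{-2}$. ∎

## B. Future Work

Some leading constants remain open. For $M\gg\sqrt\kappa$, we locate the best exponent only within a factor $\sqrt2$. For FIFO with $M\gg\kappa^{1/3}$, the remaining factor is $3/4^{2/3}<1.2$. For Score with $M=\Omega(\kappa)$, it is $3/2$.

We do not know whether a deterministic eviction schedule fixed in advance can match Random. Our lower bounds concern rules that replace one anchor at a time, as Feddle does. Our upper bounds require an exact server loss and a current gradient in the span of the arrivals. Extending them to noisy or wholly delayed updates would bring the analysis closer to asynchronous practice.
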